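# Computing the Density of Every Prime Number Race

Claude

*Autonomous unpublished manuscript*

**Abstract.** How often do the primes up to $x$ rank $n$ given residue classes modulo $q$ in a given order? Under the generalised Riemann hypothesis and the linear independence hypothesis, each ranking has a logarithmic density $\delta$. With few contestants, $\delta$ is close to $1/n!$. Lamzouri (2012a) posed the next question: *how large is $\delta$ when the contestants are many?* Gaussian approximation has been carried as far as a small power of $q$, whereas the full race has $\varphi(q)$ contestants. Under the same two hypotheses, this paper proves an asymptotic formula for $\delta^{1/n}$ as $n\to\infty$, uniformly over all moduli, all $n\le\varphi(q)$ and all rankings. The formula is a concave maximisation problem that involves character sums but no zeros of $L$-functions. The proof adapts an orthant bound that Bernstein and Yue (2021) devised for neural networks. One consequence is that, for prime $q$, the law $\delta=\exp(-n\ln n+n+o(n))$ holds for all races if and only if $n=o(\sqrt{q\ln q})$.

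**Contents**

1. Introduction
2. Related Work
3. Races: Density, Information & Fairness
4. Rubinstein–Sarnak Theory
5. Density via Gaussian Approximation
6. Density via Change of Variables
7. Applications
8. Conclusion

Appendix A. Proofs

## 1 Introduction

The primes are shared evenly among the reduced residue classes modulo $q$, yet at any moment some classes are ahead of others. Which rankings occur? How often? Does the arithmetic of the contestants matter? These questions make up the Shanks–Rényi race problem.

Write $\delta$ for the logarithmic density of those $x$ at which $n$ given classes stand in a given order. The natural first guess is that no order is special:
$$\delta\approx 1/n!. \tag{1}$$
Under two standard hypotheses, Rubinstein and Sarnak (1994) confirmed this for fixed $n$ and large $q$. Lamzouri (2012a) proved that $\delta=\exp(-n\ln n+n+o(n))$ for growing $n\le(1-\eta)\ln q/\ln\ln q$, with $\eta>0$ fixed. He asked for the size of the densities beyond that range. The difficulty is that $\delta$ is a superexponentially small probability for a random vector of very high dimension, and that vector is not Gaussian.

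A similar quantity arises in learning theory. Bernstein and Yue (2021) identify the information stored in a wide neural network with the negative log probability of an orthant. They bound it by a change of variables followed by Jensen's inequality. A ranking is also an orthant, since it says that $n-1$ gaps are positive.

This paper carries that method over to prime number races. The outcome is a formula for $\ln\delta$ with error $o(n)$, valid for every race. For prime $q$, it shows that guess (1) is correct to this precision whenever
$$\text{largest character sum along the ranking}=o\big(\sqrt{q\ln q}\big), \tag{2}$$
and it supplies the correct value when the guess is wrong.

Section 2 reviews earlier work. Sections 3 and 4 give the definitions and the random model. Section 5 explains where Gaussian reasoning breaks down. Section 6 states the formula, and Section 7 applies it. Proofs are collected in Appendix A.

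## 2 Related Work

*When every contestant runs at the same speed, why should some finishing orders be rarer than others?*

**Races with few contestants.** Rubinstein and Sarnak (1994) showed that the densities exist and are positive. Fiorilli and Martin (2013) found an asymptotic expansion for $n=2$, and Lamzouri (2013) treated each fixed $n\ge3$. These results, like those below, are conditional on the hypotheses stated in Section 4.

**Races with many contestants.** Feuerverger and Martin (2000) asked what happens when $n$ grows with $q$. After the work of Lamzouri (2012a), Harper and Lamzouri (2018) proved that $n!\,\delta=1+O(n\ln^4n/\ln q)$ for $n\le\ln q/(\ln\ln q)^4$. Ford, Harper and Lamzouri (2019) developed a Gaussian approximation with relative error, which they applied for $n$ up to about $\varphi(q)^{1/50}$. They deduced that, for large $n$, some races have $\ln(n!\,\delta)$ of either sign and of size at least a constant times $\min(n,\varphi(q)^{1/50})/\ln q$. The non-Gaussian far tails of the limiting distributions were studied by Montgomery (1980) and Lamzouri (2012b).

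**Probabilities of cones.** The lower bound in this paper follows the plan of Bernstein and Yue (2021, Lemma 1). Several other ideas are borrowed. Exponential tilting combined with a local limit theorem is the saddlepoint method (Daniels, 1954). Barvinok and Hartigan (2010) estimate volumes using independent exponential variables whose parameters solve a concave programme. Bounding a marginal density by Fourier inversion and the Brascamp–Lieb inequality goes back to Ball (1989); see also Rudelson and Vershynin (2015).

**This paper's contributions.** The main contribution is Theorem 2, which determines the density of each individual race up to a factor $e^{o(n)}$. This answers Lamzouri's question for all $n\le\varphi(q)$ on the scale of the two main terms of his formula. It does not determine $\delta$ up to a constant factor, and for very small $n$ the results above are sharper.

The second contribution is the exact range in which those two terms are correct for all races to a prime modulus (Theorem 3). The third is an evaluation, with explicit constants, of two natural rankings of all the classes (Theorem 4).

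## 3 Races: Density, Information & Fairness

**Definition 1.** A *race* modulo $q$ is a tuple $a=(a_1,\dots,a_n)$ of distinct reduced residues, with $2\le n\le\varphi(q)$. Its *density* $\delta(a)$ is the logarithmic density of
$$\{x\ge2:\ \pi(x;q,a_1)>\dots>\pi(x;q,a_n)\}.$$
Its *information content* is $\mathcal I(a):=\ln(1/\delta(a))$.

**Definition 2.** A sequence of races with $n\to\infty$ is *fair* if $\mathcal I(a)=\ln n!+o(n)$.

Fairness says that $\delta^{1/n}\sim e/n$. It is weaker than $\delta\sim1/n!$.

Throughout, $q$ is sufficiently large, and
$$N:=\varphi(q),\qquad L:=\ln q,\qquad \sigma:=\sqrt{NL},\qquad \varepsilon:=1/\ln L.$$
The letters $c,C$ denote positive absolute constants that may change from line to line. Implied constants are absolute unless marked otherwise. A character $\chi$ modulo $q$ has conductor $f_\chi$. For $w\in\mathbb R^n$, put $\hat w(\chi):=\sum_jw_j\chi(a_j)$. Orthogonality gives $\sum_\chi|\hat w(\chi)|^2=N|w|^2$.

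## 4 Rubinstein–Sarnak Theory

Two hypotheses are in force for the rest of the paper. The first is the generalised Riemann hypothesis (GRH). The second is the linear independence hypothesis (LI): the nonnegative ordinates of the nontrivial zeros of primitive Dirichlet $L$-functions are linearly independent over $\mathbb Q$.

Let $r(y):=2/\sqrt{1/4+y^2}$. For $\chi\ne\chi_0$, define
$$W_\chi:=\sum_{\gamma>0}r(\gamma)\,U_{\chi,\gamma}.$$
Here $\gamma$ runs over the positive ordinates of the nontrivial zeros of $L(s,\chi)$, and the $U_{\chi,\gamma}$ are independent and uniform on the unit circle.

**Theorem 1** (Rubinstein and Sarnak, 1994). *Under GRH and LI, $\delta(a)=\mathbb P[X_1>\dots>X_n]$, where*
$$X_j:=-\sum_{\chi\ne\chi_0,\ \chi\text{ real}}\chi(a_j)+\operatorname{Re}\sum_{\chi\neq\chi_0}\chi(a_j)W_\chi.$$

This form of the theorem appears in Ford, Harper and Lamzouri (2019, Section 2).

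Adding the same random number to every $X_j$ leaves the ranking unchanged. From now on, therefore, the second sum includes $\chi_0$. The variable $W_{\chi_0}$ is an independent copy of the one attached to the nonprincipal character modulo 3, and by convention $f_{\chi_0}:=3$.

Only one fact about the zeros is needed. Under GRH, for a primitive character of conductor $f\ge3$ and all $y>0$ (Selberg, 1946),
$$\#\{0<\gamma\le y\}=\frac y{2\pi}\ln\frac{fy}{2\pi e}+O\left(\frac{\ln(f(y+3))}{\ln\ln(f(y+3))}\right). \tag{3}$$

## 5 Density via Gaussian Approximation

This section is motivation, and the proofs do not depend on it.

Each $X_j$ has variance about $\sigma^2$, and the correlations are small. The usual approach replaces $X$ by a Gaussian vector and compares that vector with an isotropic one, for which symmetry gives $1/n!$.

But consider what a ranking can demand of a single character. Putting $n$ contestants at prescribed heights of order $\sigma$ may require some $W_\chi$ to have size $n\sigma/N$. The variable $W_\chi$ has about $L$ terms of appreciable size, so it looks Gaussian only while $|W_\chi|=o(L)$. The two scales meet at $n=\sigma$. Past that point, the Gaussian model should be expected to give wrong answers.

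The argument of Bernstein and Yue (2021) is more robust. It changes variables so that a typical sample lands in the orthant. It then inserts a reference Gaussian, which turns the probability into the expectation of an exponential. Jensen's inequality finally reduces everything to second moments. The target law enters only because its log density is quadratic. This suggests that a bound on the *curvature* of the log density could replace Gaussianity.

## 6 Density via Change of Variables

### 6.1 Races as Tilted Orthants

Let $K(w):=\ln\mathbb E\,e^{\langle w,X\rangle}$. Let $\mathbb P_w$ be the law obtained by reweighting with $e^{\langle w,X\rangle-K(w)}$, and let $p_w$ be the density of $X$ under $\mathbb P_w$.

For $s\in(0,\infty)^{n-1}$, define $w(s)\in\mathbb R^n$ by $w_j=s_j-s_{j-1}$, where $s_0=s_n=0$. Then $\langle w(s),x\rangle=\sum_js_j(x_j-x_{j+1})$. Write $x(t,y)$ for the vector with last coordinate $t$ and gaps $x_j-x_{j+1}=y_j$. Integrating over the orthant $y>0$ gives, for $w=w(s)$,
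$$\delta(a)=\frac{e^{K(w)}}{s_1\cdots s_{n-1}}\ \mathbb E_Y\int_{\mathbb R}p_w(x(t,Y))\,dt, \tag{4}$$
where the $Y_j$ are independent exponential variables with means $1/s_j$.

The function $K$ depends on the zeros, but it has an explicit substitute. With $I_0$ the modified Bessel function, define
$$\Lambda_f(u):=\frac1{2\pi}\int_0^\infty\ln I_0\big(u\,r(y)\big)\,\ln\big(f(1+y)\big)\,dy,\qquad \Lambda(w):=\sum_\chi\Lambda_{f_\chi}\big(|\hat w(\chi)|\big).$$
Both functions are convex and vanish at the origin.

**Lemma 1** (Removing the zeros). *For all $w\in\mathbb R^n$, $\ |K(w)-\Lambda(w)|\ll\varepsilon\,(\Lambda(w)+n)$.*

### 6.2 The Tilted Density

What remains in Equation 4 is the value of $p_w$. The next lemma is the technical core of the paper.

**Lemma 2** (Tilted density). *Suppose that $\Lambda(w)\le4n$, and let $x^*:=\mathbb E_wX$.*

*(i) For almost every $x$,*
$$\int_{\mathbb R}p_w(x+t\mathbf 1)\,dt\le(2\pi\sigma^2)^{-(n-1)/2}\,e^{C\varepsilon n}.$$

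*(ii) If $\|x-x^*\|_\infty\le3\sigma n^{-3/5}$, then*
$$p_w(x)\ge(2\pi\sigma^2)^{-n/2}\,e^{-C(\varepsilon n+n^{4/5})}.$$

So the tilted density has Gaussian height near its mean, up to a factor $e^{o(n)}$. This holds even when $n=N$ and the tilt pushes some characters far outside their Gaussian range.

### 6.3 The Information Content of a Race

Define the *race complexity*
$$\mathcal C(a):=\max_{s\in(0,\infty)^{n-1}}\Bigg[\sum_{j=1}^{n-1}\ln\big(\sqrt{2\pi}\,\sigma s_j\big)-\sum_{\chi\ne\chi_0}\Lambda_{f_\chi}\bigg(\Big|\sum_{j=1}^{n-1}s_j\big(\chi(a_j)-\chi(a_{j+1})\big)\Big|\bigg)\Bigg]. \tag{5}$$
The second sum is $\Lambda(w(s))$, and the objective is concave in $s$.

**Theorem 2** (Information content of a race). *Assume GRH and LI. For every sufficiently large $q$, every $2\le n\le\varphi(q)$ and every race $a$ of length $n$,*
$$\mathcal I(a)=\mathcal C(a)+O\left(\frac n{\ln\ln q}+n^{4/5}\right).$$
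*In particular, $\delta(a)^{1/n}\sim e^{-\mathcal C(a)/n}$ as $n\to\infty$, uniformly in $q$ and $a$.*

Two regimes illustrate the formula when $q$ is prime. If the character sums in Equation 5 are small, then $\Lambda_q(u)\approx Lu^2/2$. Orthogonality then removes all dependence on the ranking, and $\mathcal C\approx\ln n!$. If the sums are large and concentrated on a few characters, then $\Lambda_q$ grows almost linearly. Larger $s$ becomes affordable, and the ranking is correspondingly rarer.

## 7 Applications

### 7.1 Which Races Are Fair?

Let $B(a):=\max_{\chi\ne\chi_0}\max_{k\le n}\big|\sum_{j\le k}\chi(a_j)\big|$.

**Theorem 3** (Fairness). *Assume GRH and LI, and consider a sequence of races with $n\to\infty$.*

*(i) For arbitrary moduli, $\delta(a)\le e^{o(n)}/n!$.*

*(ii) If the moduli are prime and $B(a)=o(\sqrt{q\ln q})$, then the sequence is fair.*

*(iii) If the moduli are prime and $a=(g,g^2,\dots,g^n)$ for a primitive root $g$, then the sequence is fair only if $n=o(\sqrt{q\ln q})$.*

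Since $B(a)\le n$, it follows that *all races of length $n$ to a prime modulus are fair if and only if $n=o(\sqrt{q\ln q})$.*

### 7.2 Two Full Races

The reduced classes modulo a prime can be listed by repeated addition or by repeated multiplication. The primes treat the two lists very differently.

**Theorem 4** (Additive and multiplicative order). *Assume GRH and LI. Let $q\to\infty$ through primes, and let $g$ be any primitive root modulo $q$. Then*
$$\delta(1,2,\dots,q-1)^{1/(q-1)}\sim\frac eq,\qquad \delta(g,g^2,\dots,g^{q-1})^{1/(q-1)}\sim\frac{6e}{\sqrt{2\pi}}\left(\frac{\ln q}q\right)^{3/2}.$$

## 8 Conclusion

This paper has treated a ranking of residue classes as an orthant and computed its information content to within $o(n)$. Once curvature is controlled one character at a time, the change of variables and Jensen step of Bernstein and Yue (2021) work without a central limit theorem in high dimension. On this scale, the density of a race depends only on character sums and conductors. Determining the densities of long races up to a constant factor would require finer information about the zeros, and is not attempted here.

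## Appendix A. Proofs

### A.1 A single character

Fix a character of conductor $f$, write $W=W_\chi$, and identify $\mathbb C$ with $\mathbb R^2$. For $u\ge0$, put
$$T:=2+u,\qquad \ell:=\ln(fT),\qquad K_\chi(u):=\ln\mathbb Ee^{u\operatorname{Re}W}=\sum_\gamma\ln I_0(u\,r(\gamma)).$$
Each coordinate of $W$ has variance $v:=\frac12\sum_\gamma r(\gamma)^2$.

By Equation 3, there is an absolute $y_0$ such that $(y,2y]$ contains $\asymp y\ln(fy)$ ordinates for all $y\ge y_0$, while $(0,y_0]$ contains $O(\ln f)$. Sums over zeros are estimated below by this dyadic decomposition. For example, $v\asymp\ln f$. Note also that $\kappa=u\,r(y)$ satisfies $r(y)/(1+\kappa)\asymp1/(T+y)$.

**Lemma 3** (Cumulants). *For all $u\ge0$,*
$$\Lambda_f(u)\asymp\frac{u^2\ell\ln T}T,\qquad |K_\chi(u)-\Lambda_f(u)|\ll\frac{\Lambda_f(u)}{\ln\ell},$$
$$\tfrac12u^2(1-Cu^2)\ln f\le\Lambda_f(u)\le\tfrac12u^2(\ln f+C)-c\min(u^2,u^4)\ln f. \tag{6}$$
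*Moreover, $v=\ln f+O(\ln f/\ln\ln2f)$.*

*Proof.* Since $\ln I_0(\kappa)\asymp\kappa^2/(1+\kappa)$, one has $\ln I_0(u\,r(y))\asymp u^2/((1+y)(T+y))$. Integration gives the first claim.

By Equation 3, the counting function of the ordinates differs from $\frac1{2\pi}\int_0^y\ln(f(1+t))\,dt$ by $O(1+y+\ell/\ln\ell)$. The $y$-derivative of $\ln I_0(u\,r(y))$ is $O\big(u^2(1+y)^{-2}(T+y)^{-1}\big)$. Partial summation gives
$$|K_\chi(u)-\Lambda_f(u)|\ll\frac{u^2}T\Big(\ln T+\frac\ell{\ln\ell}\Big),$$
which implies the second claim.

Equation 6 follows from $\int_0^\infty r^2=4\pi$ and the bounds $\kappa^2/4-C\kappa^4\le\ln I_0(\kappa)\le\kappa^2/4-c\min(\kappa^2,\kappa^4)$. The estimate for $v$ follows by letting $u\to0$. ∎

Let $\mathbb P_u$ be the law reweighted in proportion to $e^{u\operatorname{Re}W}$. Under $\mathbb P_u$, the variables $U_\gamma=e^{i\theta}$ remain independent. The angle $\theta\in[-\pi,\pi]$ has density proportional to $e^{\kappa\cos\theta}$, with $\kappa=u\,r(\gamma)$. Thus $W$ has mean $(m(u),0)$, where $m=K_\chi'$, and covariance $\Gamma=\operatorname{diag}(\Gamma_1,\Gamma_2)$, where $\Gamma_1=m'(u)$.

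**Lemma 4** (Characteristic function). *For all $u\ge0$ and $\xi\in\mathbb R^2$,*
$$-\ln\big|\mathbb E_ue^{i\langle\xi,W\rangle}\big|\ge\max\left(\frac{c\,\ell|\xi|^2}{T+|\xi|},\ \frac{v|\xi|^2/2}{1+Cu+C|\xi|}\right).$$
*Moreover, $\max\big(c\ell/T,\ v/(1+Cu)\big)\le\Gamma_i\le v$ for $i=1,2$.*

*Proof.* Let $U'$ be an independent copy of $U=U_\gamma$. For $\kappa,|\zeta|\le1$,
$$\big|\mathbb E_ue^{i\langle\zeta,U\rangle}\big|^2=\mathbb E_u\cos\langle\zeta,U-U'\rangle=1-\tfrac12|\zeta|^2\big(1+O(\kappa+|\zeta|)\big).$$
Take $\zeta=r(\gamma)\xi$ and multiply over $\gamma\ge C(T+|\xi|)$. For these zeros $\sum r(\gamma)^2\gg\ell/(T+|\xi|)$, which gives the first bound.

If $u+|\xi|$ is below a small absolute constant, multiplying over all zeros gives the second bound. Otherwise the second bound follows from the first by enlarging $C$, because $\ell\gg v$.

Letting $\xi\to0$ gives the lower bounds on $\Gamma_i$. For the upper bound, evaluate the Bessel functions at $\kappa$:
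$$\mathbb E_u\sin^2\theta=\frac12-\frac{I_2}{2I_0}\le\frac12,\qquad \operatorname{Var}_u\cos\theta=\frac12+\frac{I_2}{2I_0}-\frac{I_1^2}{I_0^2}\le\frac12.$$
The last step uses the Turán-type inequality $I_0I_2\le I_1^2$ (Thiruvenkatachar and Nanjundiah, 1951). ∎

The next lemma replaces the quadratic log density of a Gaussian.

**Lemma 5** (Curvature). *The variable $W$ has a smooth positive density $e^{-\psi}$. If $u,\Delta\ge0$ and $|z|\le m(u)+\Delta$, then*
$$\|\nabla^2\psi(z)\|\le(1+Cv^{-1/4})\,\frac{1+Cu}v\,e^{C\Delta/v}\qquad\text{and}\qquad\|\nabla^2\psi(z)\|\le\frac{CT}\ell\,e^{C\Delta/\ell}.$$

*Proof.* Smoothness follows from Lemma 4. For positivity, split $W$ into its first $k$ terms and a tail. The proof of Lemma 4 shows that the tail has a continuous density. For large $k$, this density is positive somewhere in the unit disc. The sum of the first $k$ terms has as its support a centred disc whose radius tends to infinity. So the convolution is positive everywhere.

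The main step is to show that
$$\|\nabla^2\psi(m(u),0)\|\le(1+C\ell^{-1/4})\,\|\Gamma^{-1}\|. \tag{7}$$
Bounded $\ell$ allows only finitely many primitive characters and bounded $u$, and then Equation 7 holds by compactness. So assume that $\ell$ is large.

The angle satisfies $\mathbb E_u|\theta|^k\ll(1+\kappa)^{-k/2}$ for $k\le6$, and $\mathbb E_u\sin^2\theta\asymp1/(1+\kappa)$. Together with Lemma 4, this gives
$$\frac\ell T\ll\Gamma_1\ll\sum_\gamma\frac1{(T+\gamma)^2}\ll\frac\ell T,\qquad\Gamma_2\asymp\sum_\gamma\frac1{(1+\gamma)(T+\gamma)}\asymp\frac{\ell\ln T}T.$$
In the two coordinates, the centred third absolute moments of the summands add up to at most constant multiples of
$$\sum_\gamma(T+\gamma)^{-3}\ll\ell T^{-2}\qquad\text{and}\qquad\sum_\gamma\big((1+\gamma)(T+\gamma)\big)^{-3/2}\ll\ell T^{-3/2}.$$
Let $Z:=\Gamma^{-1/2}(W-\mathbb E_uW)$. The third absolute moments of its centred summands therefore have total
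$$\beta\ll\ell^{-1/2}(\ln T)^{-3/2}.$$

Let $\Xi$ be the characteristic function of $Z$. Apply the classical Lyapunov estimates (Petrov, 1975, Chapter V) in each direction. They give $|\Xi(\eta)-e^{-|\eta|^2/2}|\ll\beta|\eta|^3$ for all $\eta$, and $|\Xi(\eta)|\le e^{-|\eta|^2/3}$ for $|\eta|\le1/(4\beta)$.

Suppose instead that $|\eta|>1/(4\beta)$. Then $\ln T\ll|\eta|^{2/3}$, so
$$A:=|\Gamma^{-1/2}\eta|\sqrt{\ell/T}\gg|\eta|/\sqrt{\ln T}\gg|\eta|^{2/3}.$$
Lemma 4 gives $|\Xi(\eta)|\le e^{-cA^2/(1+A)}$. Hence $|\Xi(\eta)|\ll e^{-c|\eta|^{2/3}}$ for all $\eta$. Taking the geometric mean of the two available bounds on the difference,
$$|\Xi(\eta)-e^{-|\eta|^2/2}|\ll\ell^{-1/4}|\eta|^{3/2}e^{-c|\eta|^{2/3}}.$$

By Fourier inversion, the density of $Z$ and its first two derivatives are within $O(\ell^{-1/4})$ of their standard Gaussian values. So the Hessian of its negative logarithm at the origin is $\mathbb I+O(\ell^{-1/4})$. Tilting changes $\psi$ by an affine function, so this Hessian equals $\Gamma^{1/2}\nabla^2\psi(m(u),0)\Gamma^{1/2}$. Equation 7 follows.

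By Lemma 4, $m$ is an increasing bijection of $[0,\infty)$. Write $|z|=m(u')$, and let $T',\ell'$ correspond to $u'$. Rotation invariance, Equation 7 and Lemma 4 give
$$\|\nabla^2\psi(z)\|\le(1+Cv^{-1/4})\min\Big(\frac{1+Cu'}v,\ \frac{CT'}{\ell'}\Big).$$
The right side increases with $u'$, which settles the case $u'\le u$. If $u'>u$, integrate the two lower bounds for $m'$ over $[u,u']$. This yields $1+Cu'\le(1+Cu)e^{C\Delta/v}$ and $T'\le Te^{C\Delta/\ell}$, as required. ∎

### A.2 All characters together

Write $u_\chi:=|\hat w(\chi)|$. Under $\mathbb P_w$, the $W_\chi$ are independent, and each has a rotation of the law $\mathbb P_{u_\chi}$. Also,
$$K(w)=-\sum_{\chi\ne\chi_0,\ \chi\text{ real}}\hat w(\chi)+\sum_\chi K_\chi(u_\chi).$$

**Proof of Lemma 1.** Call $\chi$ *exceptional* if $u_\chi\le q^{1/10}$ and, in addition, $\chi$ is real or $f_\chi\le q^{1/10}$.

Every other character has $\ell\ge L/10$, so Lemma 3 gives $K_\chi(u_\chi)=(1+O(\varepsilon))\Lambda_{f_\chi}(u_\chi)$. If such a character is real, then $u_\chi>q^{1/10}$. Its linear term is then $O(\Lambda_{f_\chi}(u_\chi)/L^2)$.

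There are $q^{o(1)}$ real characters, and hence $O(q^{1/5})$ exceptional ones. Each contributes $O(L^2u_\chi)$ to $K$ and to $\Lambda$. If $n\ge q^{1/3}$, their total is $O(q^{3/10}L^2)=O(\varepsilon n)$.

If $n<q^{1/3}$, let $u_*:=\max_\chi u_\chi\le\sqrt n\,|w|$. Lemma 3 and orthogonality give
$$\Lambda(w)\gg\frac{N|w|^2}{1+u_*}\ge\frac Nn\cdot\frac{u_*^2}{1+u_*}.$$
Hence $u_*\ll\sqrt{n\Lambda(w)/N}+n\Lambda(w)/N\ll(\Lambda(w)+n)/\sqrt N$. The exceptional total is $O(q^{1/5}L^2u_*)$, which is again within the stated bound. ∎

**Proof of Lemma 2.** Call $\chi$ *good* if $f_\chi\ge q^{1-2\varepsilon}$, and *bad* otherwise. By Lemma 3, good characters have $v_\chi=(1+O(\varepsilon))L$, and all characters have $1\ll v_\chi\le(1+O(\varepsilon))L$.

A large $q$ has at most $q^\varepsilon$ divisors, so at most $q^{1-\varepsilon}$ characters are bad. Put $T_0:=q^{\varepsilon/2}$. Since $N\gg q/\ln L$,
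$$T_0\cdot\#\{\chi\text{ bad}\}\ll N/L. \tag{8}$$
If $\chi$ is good or $u_\chi\ge T_0$, then Lemma 3 gives $\Lambda_{f_\chi}(u_\chi)\gg L\min(u_\chi,u_\chi^2)$. For these characters use $u\le L^{-1/2}+L^{1/2}\min(u,u^2)$, and for the rest use Equation 8. As $\Lambda(w)\le4N$, the result is
$$\sum_\chi u_\chi\ll N/\sqrt L. \tag{9}$$

*Part (i).* The integral is $n^{-1/2}$ times the density of the orthogonal projection of $X$ onto $\mathbf 1^\perp$. By Fourier inversion, it is at most
$$(2\pi)^{-(n-1)}\int_{\mathbf 1^\perp}\big|\mathbb E_we^{i\langle\xi,X\rangle}\big|\,d\xi.$$

For $\zeta\in\mathbb R^2$ and $A,A'>0$,
$$\frac{|\zeta|^2}{A+A'|\zeta|}\ge\sum_{i=1}^2\frac{\zeta_i^2}{A+\sqrt2A'|\zeta_i|}.$$
To check this, apply Jensen's inequality to the increasing concave function $y\mapsto y/(Ay+\sqrt2A')$, at the points $1/|\zeta_i|$ with weights $\zeta_i^2/|\zeta|^2$.

Let $b_1,\dots,b_{2N}$ be the projections onto $\mathbf 1^\perp$ of the real and imaginary parts of the vectors $(\chi(a_j))_j$. By Lemma 4 and the last inequality, the integrand is at most $\prod_kG_k(\langle b_k,\xi\rangle)$. Here, for the two indices $k$ belonging to $\chi$,
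$$G_k(\tau):=\exp\Big(-\frac{v_\chi\tau^2/2}{1+Cu_\chi+C|\tau|}\Big).$$
Orthogonality gives $\sum_kb_kb_k^T=N\mathbb I$ on $\mathbf 1^\perp$. The weights $c_k:=|b_k|^2/N$ therefore sum to $n-1$. The two weights of any one character sum to at most $n/N$.

The geometric Brascamp–Lieb inequality (Ball, 1989) states the following. If unit vectors $e_k$ and weights $c_k>0$ satisfy $\sum c_ke_ke_k^T=\mathbb I$, then for nonnegative integrable $F_k$,
$$\int\prod_kF_k(\langle e_k,\xi\rangle)^{c_k}\,d\xi\le\prod_k\Big(\int F_k\Big)^{c_k}.$$
Discard any zero vectors, and take $e_k=b_k/|b_k|$ and $F_k(\tau)=G_k(|b_k|\tau)^{1/c_k}$.

Integrating over level sets shows that $\int\exp\big(-\frac{y^2/2}{A+A'|y|}\big)dy\le\sqrt{2\pi A}+4A'$. Substituting $y=\sqrt{Nv_\chi}\,\tau$ and using $|b_k|\le\sqrt N$ then gives
$$\int F_k\le\frac{\sqrt{2\pi}}\sigma R_\chi,\qquad R_\chi:=\max\big(1,\sqrt{L/v_\chi}\big)\big(1+Cu_\chi+Cv_\chi^{-1/2}\big)\ge1.$$
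So the quantity in part (i) is at most $(2\pi\sigma^2)^{-(n-1)/2}\prod_\chi R_\chi^{n/N}$. The estimates for $v_\chi$ and Equations 8 and 9 give $\sum_\chi\ln R_\chi\ll\varepsilon N$. This proves part (i).

*Part (ii).* Now let $W=(W_\chi)_\chi\in\mathbb R^{2N}$, and let $e^{-\Psi}$ be its density under $\mathbb P_w$. Up to an affine function, $\Psi(z)=\sum_\chi\psi_\chi(z_\chi)$. Write $X=\mu+\Phi W$ with $\Phi$ linear. Then $\Phi\Phi^T=N\mathbb I$. Define
$$h:=\frac1N\Phi^T(X-x),\qquad\text{so that}\qquad h_\chi=\frac1N\sum_j\overline{\chi(a_j)}\,(X_j-x_j).$$
The substitution $W\mapsto W-h$ moves $X$ to $x$ and fixes the component of $W$ in $\ker\Phi$.

Let $\phi$ be the $\mathcal N(0,\sigma^2\mathbb I)$ density on $\mathbb R^n$. Integrating over $\ker\Phi$ and its orthogonal complement separately gives the exact formula
$$p_w(x)=\mathbb E_w\Big[\phi(X-x^*)\,e^{\Psi(W)-\Psi(W-h)}\Big].$$
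Let $D_\chi$ be the maximum of $\|\nabla^2\psi_\chi\|$ on the segment from $W_\chi$ to $W_\chi-h_\chi$. Jensen's inequality and Taylor's theorem give
$$\ln p_w(x)\ge-\frac n2\ln(2\pi\sigma^2)-\frac{\mathbb E_w|X-x^*|^2}{2\sigma^2}+\mathbb E_w\langle\nabla\Psi(W),h\rangle-\frac12\sum_\chi\mathbb E_w\big[D_\chi|h_\chi|^2\big]. \tag{10}$$

By Hoeffding's inequality, $\langle y,W-\mathbb E_wW\rangle$ is sub-Gaussian with variance proxy $O(L|y|^2)$ for every $y$. By Lemma 5, $\Psi$ and its first two derivatives grow at most exponentially. So every expectation in Equation 10 is finite, and integration by parts is legitimate. It gives
$$\mathbb E_w\langle\nabla\Psi(W),h\rangle=\operatorname{tr}(\Phi^T\Phi)/N=n.$$

By Lemma 4, the covariance of $X$ under $\mathbb P_w$ is at most $(1+O(\varepsilon))\sigma^2\mathbb I$. Using the hypothesis on $x$,
$$\mathbb E_w|X-x^*|^2\le(1+O(\varepsilon))\,n\sigma^2,\qquad\mathbb E_w|h_\chi|^2\le\big(1+O(\varepsilon+n^{-1/5})\big)\frac{nL}N.$$
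It therefore suffices to show that the sum in Equation 10 is at most $n+O(\varepsilon n+n^{4/5})$.

Put $\Delta_\chi:=|W_\chi-\mathbb E_wW_\chi|+|h_\chi|$. The segment defining $D_\chi$ lies in the disc of radius $m_\chi(u_\chi)+\Delta_\chi$. The sub-Gaussian bound gives
$$(\mathbb E_w|h_\chi|^4)^{1/2}\ll\frac{nL}N,\qquad\big(\mathbb E_w(e^{t\Delta_\chi}-1)^2\big)^{1/2}\ll t\sqrt L\quad\text{for }0\le t\le L^{-1/2}.$$

For good $\chi$, the first bound of Lemma 5 and the Cauchy–Schwarz inequality give
$$\mathbb E_w\big[D_\chi|h_\chi|^2\big]\le\big(1+O(\varepsilon+n^{-1/5})\big)(1+Cu_\chi)\,\frac nN.$$
For bad $\chi$, use the second bound of Lemma 5 with $u=u_\chi+T_0$. Then $\ell\gg\varepsilon L$, so
$$\mathbb E_w\big[D_\chi|h_\chi|^2\big]\ll\frac{u_\chi+T_0}\varepsilon\cdot\frac nN.$$
Summing over $\chi$ with Equations 8 and 9 completes the proof. ∎

### A.3 The main theorem

**Proof of Theorem 2.** Let $F(s):=\sum_j\ln(\sqrt{2\pi}\sigma s_j)$ and $\mathcal C':=\max_s[F(s)-K(w(s))]$. For large $q$, Lemma 1 gives
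$$\tfrac12\Lambda-n\le K\le2\Lambda+n. \tag{11}$$
Since $\Lambda$ grows at least linearly at infinity, the maxima defining $\mathcal C$ and $\mathcal C'$ are attained. Lemma 1 and convexity also give
$$\Lambda((1-C\varepsilon)w)-C\varepsilon n\le K(w)\le\Lambda((1+C\varepsilon)w)+C\varepsilon n.$$
As $F(\lambda s)=F(s)+(n-1)\ln\lambda$, it follows that $\mathcal C'=\mathcal C(a)+O(\varepsilon n)$.

Let $s$ attain $\mathcal C'$, and put $w=w(s)$ and $x^*=\mathbb E_wX=\nabla K(w)$. Stationarity says that
$$x_j^*-x_{j+1}^*=1/s_j=\mathbb EY_j.$$
Thus $\langle w,x^*\rangle=n-1$. Convexity gives $K(w)\le\langle w,x^*\rangle$, so $\Lambda(w)\le4n$ and Lemma 2 applies. Equation 4 becomes
$$\delta(a)=e^{-\mathcal C'}(2\pi\sigma^2)^{(n-1)/2}\ \mathbb E_Y\int_{\mathbb R}p_w(x(t,Y))\,dt. \tag{12}$$
Lemma 2(i) now gives $\delta(a)\le e^{-\mathcal C'+C\varepsilon n}$.

The lower bound needs $x(t,Y)$ to be close to $x^*$ with probability that is not too small. First, for every $y\in\mathbb R^n$, convexity and Equations 6 and 11 give
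$$\langle y,x^*\rangle\le K(y)+\langle w,x^*\rangle-K(w)\le2\sigma^2|y|^2+3n.$$
Taking $y=x^*/(4\sigma^2)$ shows that $|x^*|^2\le24n\sigma^2$.

Cut the real line into intervals of length $d:=\sigma n^{-3/5}$. Only $O(n^{11/15})$ coordinates satisfy $|x_j^*|>\sigma n^{2/15}$. So only $O(n^{11/15})$ of the intervals contain a coordinate of $x^*$.

Group the gaps of $x^*$ into consecutive blocks. The gaps whose two ends lie in a given interval form one block, and each remaining gap is a block by itself. There are $O(n^{11/15})$ blocks. Let $\mathcal G$ be the event that, in every block, the sum of the $Y_j$ is within $d/n$ of its mean.

A block sum $S$ is log-concave, with standard deviation $\varsigma\le x_1^*-x_n^*\ll\sigma\sqrt n$. A log-concave variable lies on each side of its mean with probability at least $1/e$ (Lovász and Vempala, 2007). Its density is unimodal, and so is monotone on at least one side of the mean. With Chebyshev's inequality, these facts give
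$$\mathbb P\big[|S-\mathbb ES|\le d/n\big]\ge\Big(\frac1e-\frac14\Big)\min\Big(1,\frac d{2n\varsigma}\Big)\gg n^{-3}.$$
The blocks are independent, so $\mathbb P[\mathcal G]\ge e^{-Cn^{4/5}}$.

Suppose that $\mathcal G$ holds and $|t-x_n^*|\le d$. At the ends of every block, $x(t,Y)$ is then within $2d$ of $x^*$. By monotonicity, it is within $3d$ of $x^*$ at every coordinate. Lemma 2(ii) and Equation 12 yield
$$\delta(a)\ge e^{-\mathcal C'}\,\frac{2d}{\sqrt{2\pi}\sigma}\,\mathbb P[\mathcal G]\,e^{-C(\varepsilon n+n^{4/5})}\ge e^{-\mathcal C'-O(\varepsilon n+n^{4/5})}.\qquad∎$$

### A.4 The applications

Any choice of $s$ bounds $\mathcal C(a)$ from below. For an upper bound when $q$ is prime, let $\Lambda_q^*(z):=\sup_{u\ge0}(uz-\Lambda_q(u))$. For any $x_1>\dots>x_n$,
$$\mathcal C(a)\le\sum_{j=1}^{n-1}\ln\frac{\sqrt{2\pi}\,\sigma}{e\,(x_j-x_{j+1})}+\sum_{\chi\ne\chi_0}\Lambda_q^*\Big(\frac{|\hat x(\chi)|}N\Big). \tag{13}$$
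To see this, apply $\ln y\le y-1$ at $y=s_j(x_j-x_{j+1})$. Then use $\langle w,x\rangle\le N^{-1}\sum_{\chi\ne\chi_0}|\hat w(\chi)||\hat x(\chi)|$, which holds for $w=w(s)$ because $\hat w(\chi_0)=0$.

If $z=o(L)$, then Equation 6 and convexity confine the supremum defining $\Lambda_q^*(z)$ to $u\le4z/L$. Hence
$$\Lambda_q^*(z)\le(1+o(1))\,z^2/(2L). \tag{14}$$

**Proof of Theorem 3.** Let $Q(y)$ be the point that a standard normal variable exceeds with probability $y$. Put $J:=e^{-Q^2/2}/\sqrt{2\pi}$. Then $Q'=-1/J$, $J'=Q$ and $\int_0^1Q^2=1$.

*Part (i).* Take $s_j=nJ(j/n)/\sigma$. Then $F(s)=n\ln n-n/2+o(n)$. The number $\vartheta_j:=\sigma w_j$ is the average of $Q$ over $[(j-1)/n,j/n]$, so $|\vartheta|^2\le n$. Since $\Lambda_f\le\Lambda_q$, Equation 6 and orthogonality give
$$\mathcal C(a)\ge n\ln n-n-o(n)+cL\sum_\chi\min(u_\chi^2,u_\chi^4). \tag{15}$$
Now drop the last term and apply Theorem 2.

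*Part (ii).* Fix $0<\eta<1/2$. Put $Q_\eta(y):=Q(\eta+(1-2\eta)y)$, which is smooth on $[0,1]$, and take $x_j=\sigma Q_\eta(j/n)$. For $\chi\neq\chi_0$, partial summation gives $|\hat x(\chi)|/N\ll_\eta\sigma B(a)/N=o(L)$. By Equations 13 and 14 and orthogonality,
$$\mathcal C(a)\le n\ln n+n\int_0^1\Big(\ln\frac{\sqrt{2\pi}}{e\,|Q_\eta'|}+\frac{Q_\eta^2}2\Big)dy+o(n).$$
The integrand is the constant $-1-\ln(1-2\eta)$. Let $\eta\to0$, and combine with Theorem 2 and part (i).

*Part (iii).* Let $t:=n/\sigma$, and take $s$ as in part (i). Then $u_\chi\le\sqrt n\,|\vartheta|/\sigma\le t$. Extend $\vartheta$ by zero to a function on $\mathbb Z/N\mathbb Z$. Since $a_j=g^j$,
$$\sum_\chi|\hat\vartheta(\chi)|^4=N\sum_{k\bmod N}\Big(\sum_j\vartheta_j\vartheta_{j+k}\Big)^2.$$
Let $0\le k\le c_0n$. The terms of the inner sum that do not wrap around contribute $n\int_0^{1-k/n}Q(y)Q(y+k/n)\,dy+o(n)$. The others contribute at most $n\int_0^{c_0}Q^2$ in absolute value. Translation is continuous in $L^2$, so for a small absolute $c_0$ and large $n$ the inner sum is at least $n/2$.

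Therefore $\sum_\chi u_\chi^4\gg Nn^3/\sigma^4=nt^2/L$. As $\min(u_\chi^2,u_\chi^4)\ge u_\chi^4/(1+t^2)$, Equation 15 gives
$$\mathcal C(a)\ge\ln n!+\frac{c\,nt^2}{1+t^2}-o(n).$$
By Theorem 2, fairness forces $t\to0$. ∎

**Proof of Theorem 4.** Here $n=N=q-1$. Under GRH, $\big|\sum_{j\le k}\chi(j)\big|\ll\sqrt q\ln\ln q$ for all $k$ and all $\chi\ne\chi_0$ (Montgomery and Vaughan, 1977). So the first claim follows from Theorem 3(ii).

Now let $a_j=g^j$, and put $M:=3L^2/(2\pi)$. By Theorem 2, it suffices to prove that
$$\mathcal C(a)=N\ln\frac{\sqrt{2\pi}\,\sigma N}{4\pi eM}+o(N). \tag{16}$$

For $u\ge2$, split the integral defining $\Lambda_q(u)$ at $y=u$. Use $\ln I_0(\kappa)=\kappa+O(\sqrt\kappa)$ below that point and $\ln I_0(\kappa)\ll\kappa^2$ above it. This gives
$$\Lambda_q(u)=\frac u\pi\Big(L\ln u+\frac12\ln^2u\Big)+O(u\ln(qu)). \tag{17}$$
In particular, $\Lambda_q(u)\sim Mu$ when $u=q^{1+o(1)}$.

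*Lower bound.* Take $s_j=\frac N{\pi M}\sin^2(\pi j/N)$. Then
$$\hat w(\chi)=(1-\chi(g))\sum_{j\bmod N}s_j\chi(g)^j.$$
This vanishes unless $\chi(g)=e^{\pm2\pi i/N}$. For those two characters, $u_\chi\sim N/(2M)$. Hence $\Lambda(w)\sim N$. The identity $\prod_{j=1}^{N-1}2\sin(\pi j/N)=N$ evaluates $F(s)$ and gives the lower bound in Equation 16.

*Upper bound.* Fix a small $\eta>0$, and apply Equation 13 to a vector $x$ with gaps
$$y_j=(1-2\eta)\,\frac{\pi M}N\,\min\Big(\frac1{\sin^2(\pi j/N)},\ \frac1\eta\Big).$$
By conjugation, it is enough to consider $\chi(g)=e^{2\pi ik/N}$ with $1\le k\le N/2$. Partial summation and the symmetry $y_j=y_{N-j}$ give
$$z_k:=\frac{|\hat x(\chi)|}N=\frac{\sum_jy_j\sin^2(\pi jk/N)}{N\sin(\pi k/N)}.$$
The cap on $y_j$ gives $z_k\ll M/(\eta k)$. Also,
$$\sum_{j=1}^{N-1}\frac{\sin^2(\pi jk/N)}{\sin^2(\pi j/N)}=k(N-k),$$
and $\sin\pi y\ge\pi y(1-y)$ on $[0,1]$. Together these give $z_k\le(1-2\eta)M$.

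For large $q$, Equation 17 and convexity show that $\Lambda_q(u)\ge(1-2\eta)Mu$ for all $u\ge q^{1-\eta}$. Hence $\Lambda_q^*(z_k)\le Mq^{1-\eta}$ for every $k$. Use this bound for $k\le L^2$, and Equation 14 for $k>L^2$. The second sum in Equation 13 is then $o(N)$, so
$$\mathcal C(a)\le N\ln\frac{\sqrt{2\pi}\,\sigma N}{(1-2\eta)\pi eM}+N\int_0^1\ln\max(\sin^2\pi y,\eta)\,dy+o(N).$$
As $\eta\to0$, the integral tends to $-\ln4$. This proves Equation 16. ∎
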